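# On the Privacy Gain from Hiding Channel State Information from a Many-Antenna Server

Claude

*Autonomous unpublished manuscript*

***Abstract*—Seif, Şahin, Poor and Goldsmith asked whether wireless federated learning becomes more private when the server lacks channel state information (CSI). We determine the size of this gain for averaging $K$ vectors of norm at most $C$ in $\mathbb R^d$, over $D$ independent Rayleigh blocks of $S$ channel uses each. The server is honest but curious and has $M\ge K$ antennas. Privacy is information-theoretic, is required against the server only, and may not rely on receiver noise. The users have no prior keys, while feedback and energy are unrestricted. Let $\Gamma=K^2\min\{\epsilon,D\log S\}+K\epsilon$. Suppose that $D\ge2$, $\delta\le1/d$, $\epsilon\ge\log(2/\delta)$, $S$ exceeds a fixed polynomial in $K,M,d,D,1/\delta$, and $\Gamma/K\lesssim d\lesssim\Gamma/\log K$. We prove that the minimax mean squared error under $(\epsilon,\delta)$-differential privacy is then $\Theta(C^2d/\Gamma)$. In this range, hidden CSI matches a trusted curator until $\epsilon\approx D\log S$. The error then stalls while $\epsilon$ grows by a factor of $K$, and afterwards follows the local model. The scheme extracts a secret key for every pair of users from noisy pilots. The converse covers all interactive schemes and does not depend on the signal-to-noise ratio.**

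***Index Terms*—Wireless federated learning, differential privacy, non-coherent communication, secret key generation, minimax lower bounds.**

## I. Introduction

In wireless federated learning (FL), $K$ users send gradients to a parameter server (PS) over a shared channel. Superposition hides each contribution among the others, and this can strengthen differential privacy (DP) [2], [3]. Seif, Şahin, Poor and Goldsmith [1] studied this effect for the non-coherent frequency-shift-keying majority vote (FSK-MV) of [4]. They reported a leakage of $\mathcal O(1/\sqrt K)$ against a PS with perfect channel state information (CSI), and asked whether privacy improves when the PS has no CSI.

The question matters most when the PS may own more antennas than the scheme was designed for. Extra antennas increase leakage [5], and multi-antenna analyses draw their guarantees from artificial or receiver noise [5], [6]. A PS with $K$ antennas, CSI and a quiet receiver can invert the channel, which leaves each user in the local model. Any gain over that model must then come from the PS not knowing the channel.

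Two lines of work suggest that such a gain exists. The first uses anonymity [7]. An unknown fading block hides which user sent which message, but the central rate in high dimension requires many shuffled messages per user, at least for unbiased protocols [8]. The second is matrix masking [9], where a secret rotation reduces the required Gaussian noise when the users outnumber the dimensions. Neither determines what an unknown channel can provide. We therefore ask two questions: (1) *Can hidden CSI replace a trusted curator when the dimension exceeds the number of users?* (2) *If so, how much privacy can one fading block supply, given that its coefficients have infinitely many digits?*

**Main contributions:** For the model of Section II and the parameter range of Corollary 1, we answer both questions up to absolute constants. The minimax error is

$$\Theta\!\left(\frac{C^2d}{K^2\min\{\epsilon,\,D\log S\}+K\epsilon}\right).$$

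For the upper bound, we show that one polynomially long block gives all $\binom K2$ pairs of users independent keys of $\Theta(\log S)$ bits. For the lower bound, we show that disclosing $\mathcal O(K^2\log S)$ bits about each such block makes the users almost conditionally independent, whatever their energy. We also show that FSK-MV does not obtain this gain within a block. To our knowledge, this is the first characterization of the gain over all schemes.

Several ingredients are borrowed. Keys have been derived from anonymity [10], and superposition has been used to hide messages from an untrusted relay [11]. In source separation it is known that whitening determines only the symmetric part of a small mixing error [12]. Our aggregation step uses privacy amplification by secret subsampling [13], applied to blocks of coordinates as in [14]. The passage from mutual information to estimation error follows [15], [16].

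## II. Problem Statement & System Model

### A. Wireless channel model

There are $K\ge2$ single-antenna users, and the PS has $M$ antennas. A fixed schedule assigns $S$ channel uses to each of $D$ blocks. If channel use $s$ belongs to block $j$, the PS receives

$$\mathbf y_s=\mathbf H_j\mathbf x_s+\mathbf m_s. \tag{1}$$

The matrices $\mathbf H_j\in\mathbb C^{M\times K}$ have independent $\mathcal{CN}(0,1)$ entries and are initially unknown to everyone. The noise $\mathbf m_s\sim\mathcal{CN}(0,\sigma_m^2\mathbf I)$ is independent, with $\sigma_m>0$. There is no energy constraint.

### B. Federated aggregation model

User $k$ holds a clipped gradient $\mathbf g_k\in\mathbb R^d$ with $\|\mathbf g_k\|\le C$. Before each channel use, the PS may broadcast any function of its coins and of the signals received so far. Each user's symbol is a function of its gradient, its private coins and the broadcasts. From its coins and received signals, the PS finally computes an estimate $\hat{\mathbf g}$, with error

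$$\mathrm{MSE}=\sup_{\mathbf g_1,\dots,\mathbf g_K}\mathbb E\Big\|\hat{\mathbf g}-\frac1K\sum_k\mathbf g_k\Big\|^2 .$$

We always project $\hat{\mathbf g}$ onto the ball of radius $C$, which cannot increase the error.

**Privacy model:** The PS follows the protocol, and no user colludes with it. Its *view* $V$ consists of its coins, all $\mathbf y_s$, all $\mathbf m_s$, and the column space of each $\mathbf H_j$. Including $\mathbf m_s$ means that privacy may not rely on the PS's own receiver noise. The column space is already determined by any $K$ linearly independent noise-free observations.

**Definition 1.** *A scheme is $(\epsilon,\delta)$-private if, for any two inputs that differ in one user and any event $\mathcal S$, the corresponding views satisfy*

$$\Pr(V\in\mathcal S)\le e^\epsilon\Pr(V'\in\mathcal S)+\delta .$$

Throughout, $\epsilon>0$, $0<\delta<1$ and $\ell=\log(2/\delta)$. The letter $c$ denotes a sufficiently large absolute constant, which may change between occurrences. For matrices, $\|\cdot\|$ is the operator norm. The standard normal distribution function is $\Phi$.

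## III. Main Results & Discussions

We first describe the scheme and analyze it. We then prove the converse and combine the two bounds.

### A. Proposed scheme: keys from noisy pilots

Assume $M\ge K$ and $D\ge2$. Set

$$r=S^{1/40},\quad a=r^{10},\quad b_0=\lfloor\log_2r\rfloor,\quad b=(D-1)b_0,\quad \rho=\min\Big\{\frac\epsilon4,\frac{\epsilon^2}{4\ell},b\Big\}.$$

Every transmitted symbol is multiplied by a large amplitude $\lambda$. Steps (1) and (2) are run in each of the first $D-1$ blocks, and these blocks precede the last one.

(1) **Noisy pilots.** Let $\mathbf N\in\mathbb C^{K\times K}$ and $\boldsymbol\Xi\in\mathbb C^{K\times(S-K)}$ have independent $\mathcal{CN}(0,1)$ entries, with row $k$ drawn privately by user $k$. Put $\mathbf P=a\mathbf I+\mathbf N$. User $k$ sends row $k$ of $[\mathbf P,\boldsymbol\Xi]$.

(2) **Key extraction.** Let $[\mathbf Y_1,\mathbf Y_2]$ be the signal at the first $K$ antennas, and let $\mathbf F=\mathbf Y_1^{-1}\mathbf Y_2$. The PS broadcasts

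$$\hat{\boldsymbol\Sigma}=\frac{(S-K)(\mathbf F\mathbf F^*)^{-1}-a^2\mathbf I}{2a}.$$

For $i<k$, user $i$ computes $\Phi(2\,\mathrm{Re}(N_{ik}-\hat\Sigma_{ik}))$ and user $k$ computes $\Phi(-2\,\mathrm{Re}(N_{ki}-\hat\Sigma_{ki}))$. Each keeps the first $b_0$ binary digits as the key of the pair.

(3) **Secret sampling and one-bit quantization.** We use Kashin's representation [17]. There is a matrix $\boldsymbol\Psi\in\mathbb R^{2d\times d}$ with orthonormal columns such that every admissible gradient can be written as $\mathbf g_k=(c_0C/\sqrt d)\boldsymbol\Psi^T\mathbf u_k$, where $\mathbf u_k\in[-1,1]^{2d}$ and $c_0$ is an absolute constant. Set

$$L=\lceil\log_2K\rceil,\quad p=\Big\lfloor\frac b{4L}\Big\rfloor,\quad n=\Big\lceil\frac{2d}{KpL}\Big\rceil,\quad q=\Big\lceil\frac{2d}{nL}\Big\rceil\le Kp .$$

Pad $\mathbf u_k$ with zeros and split it into $q$ *segments*, each made of $n$ *chunks* of $L$ coordinates. In each segment, user $k$ privately picks one uniformly random chunk. It replaces each entry of that chunk by an independent random sign with the same mean, and sets the other chunks to zero. Call the result $\mathbf v_k$.

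(4) **Collection.** Each segment is assigned to one user, its *collector*, with at most $p$ segments per collector. Every user sends its chunk index and signs to the collector through the PS, using unused bits of their key as a one-time pad. The collector adds $\mathcal N(0,\sigma_0^2\mathbf I)$ to its segment of $\sum_k\mathbf v_k$, where

$$\sigma_0^2=\frac{400\,qL}{n\rho},$$

and sends the result to the PS. The PS multiplies by $n/K$, removes the padding and applies $(c_0C/\sqrt d)\boldsymbol\Psi^T$.

Step (4) uses the last block. Each user first sends one pilot. The users then transmit one at a time, with one bit or one real number per channel use. The PS divides the output of its first antenna by the received pilot.

### B. Differential privacy and utility analysis

**Theorem 1.** *(Achievability) Let $M\ge K$, $D\ge2$, $S\ge(KdD/\delta)^c$ and $K\le d\le K^2D\log S/(c\log K)$. With the blocks used in sequence and $\lambda$ large enough, the scheme is $(\epsilon,\delta)$-private and*

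$$\mathrm{MSE}\le cC^2\left(\frac{d}{K^2\min\{\epsilon,\ \epsilon^2/\ell,\ D\log S\}}+\frac1K\right). \tag{2}$$

**Remark 1.** *The PS can whiten the channel, but it cannot undo the remaining rotation. It therefore learns only $\mathbf P^*\mathbf P\approx a^2\mathbf I+a(\mathbf N+\mathbf N^*)$. The broadcast gives each pair of users the sum of two numbers, of which each user knows one. Their difference stays hidden from the PS.*

We first make this remark precise.

**Lemma 1.** *(Key generation) Let $r\ge cK$ and let $\lambda$ be large enough. For each of the first $D-1$ blocks there is an event of probability at least $1-1/r$, on a possibly enlarged probability space, with the following property. Conditioned on it, the two users in every pair hold the same key, and the keys are jointly uniform and independent of the view of that block.*

*Proof:* Define

$$\boldsymbol\Sigma=\frac{\mathbf N+\mathbf N^*}2,\qquad\boldsymbol\Omega=\frac{\mathbf N-\mathbf N^*}2,\qquad\boldsymbol\Sigma'=\frac{\mathbf P^*\mathbf P-a^2\mathbf I}{2a}=\boldsymbol\Sigma+\frac{\mathbf N^*\mathbf N}{2a}.$$

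*Step 1: the view depends on $\mathbf N$ only through $\boldsymbol\Sigma'$.* By unitary invariance, we may take the channel to be $\mathbf H\mathbf U$, where $\mathbf U$ is an independent Haar unitary. The matrix $\boldsymbol\Xi'=\mathbf U\boldsymbol\Xi$ is independent of $(\mathbf U,\mathbf N)$. By the polar decomposition, $\mathbf U\mathbf P=\mathbf U'(\mathbf P^*\mathbf P)^{1/2}$, where $\mathbf U'$ is Haar and independent of $\mathbf N$. Hence the view and $\hat{\boldsymbol\Sigma}$ are functions of $(\boldsymbol\Sigma',\omega)$, where $\omega=(\mathbf H,\mathbf U',\boldsymbol\Xi',(\mathbf m_s))$ is independent of $\mathbf N$.

*Step 2: the broadcast is accurate.* Let $\mathbf E=\boldsymbol\Xi\boldsymbol\Xi^*/(S-K)-\mathbf I$, so that $\mathbb E\|\mathbf E\|_F^2=K^2/(S-K)$. By Markov's inequality, $\|\mathbf E\|\le r^{-18}$ and $\|\mathbf N\|\le a$ except with probability $\mathcal O(K^2/r^4)$. Without receiver noise we have $\mathbf F=\mathbf P^{-1}\boldsymbol\Xi$, and then

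$$\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma'\|=\frac{\|\mathbf P^*((\mathbf I+\mathbf E)^{-1}-\mathbf I)\mathbf P\|}{2a}\le4a\|\mathbf E\|\le4r^{-8}.$$

As $\lambda\to\infty$, $\hat{\boldsymbol\Sigma}$ converges almost surely to its noise-free value. So for large $\lambda$, the event $\mathcal G=\{\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma'\|\le r^{-6}\}$ fails with probability $\mathcal O(K^2/r^4)$. This event is determined by $(\boldsymbol\Sigma',\omega)$.

*Step 3: $\boldsymbol\Sigma'$ and $\boldsymbol\Omega$ are nearly independent.* Write $\boldsymbol\Sigma'+\boldsymbol\Omega=\mathbf N+\psi(\mathbf N)$, where $\psi(\mathbf N)=\mathbf N^*\mathbf N/(2a)$. On the ball $\mathcal B=\{\|\mathbf N\|_F\le2r^2\}$ we have $\|\psi\|_F\le2r^{-6}$, and $\psi$ is $2r^{-8}$-Lipschitz. By the contraction principle, every pair with $\|\boldsymbol\Sigma'\|_F,\|\boldsymbol\Omega\|_F\le r^2$ has exactly one preimage in $\mathcal B$.

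Between such a point and its preimage, the logarithm of the Gaussian density changes by at most $8r^{-4}$. The Jacobian is at most $(1+2r^{-8})^{2K^2}$. Hence, on these pairs, the law of $(\boldsymbol\Sigma',\boldsymbol\Omega)$ restricted to $\{\mathbf N\in\mathcal B\}$ has density at least

$$(1-\mathcal O(r^{-4}))\,\varphi_1(\boldsymbol\Sigma')\,\varphi_2(\boldsymbol\Omega). \tag{3}$$

Here $\varphi_1$ and $\varphi_2$ are the densities of the independent Gaussian matrices $\boldsymbol\Sigma$ and $\boldsymbol\Omega$.

*Step 4: the keys.* Under $\varphi_2$, the numbers $\Phi(2\,\mathrm{Re}\,\Omega_{ik})$ for $i<k$ are independent and uniform on $[0,1]$. Let $\kappa$ list their first $b_0$ digits. Call $\boldsymbol\Omega$ *safe* if $\|\boldsymbol\Omega\|_F\le r^2$ and each of these numbers is farther than $3r^{-6}$ from every multiple of $2^{-b_0}$.

Conditioning on $\kappa$ restricts each number to an interval of length at least $1/r$. Thus $\mathbb E[\|\boldsymbol\Omega\|_F^2\mid\kappa]\le K^2r$. For every value of $\kappa$, the conditional probability that $\boldsymbol\Omega$ is unsafe is therefore at most $K^2/r^3+3K^2/r^5$.

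On $\mathcal G\cap\{\mathbf N\in\mathcal B\}$ we have $\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|\le3r^{-6}$. Also $\mathbf N-\boldsymbol\Sigma=\boldsymbol\Omega$, and $\Phi$ is $\frac12$-Lipschitz. So if $\boldsymbol\Omega$ is safe, every user obtains its part of $\kappa$ correctly.

Now multiply (3) by the law of $\omega$, and restrict to $\mathcal G$, to $\|\boldsymbol\Sigma'\|_F\le r^2$ and to safe $\boldsymbol\Omega$. The result is a product of a measure on $(\boldsymbol\Sigma',\omega)$ and a measure on $\boldsymbol\Omega$. Scale the second factor down on each value of $\kappa$ so that all values have the same mass as the lightest one. The resulting measure lies below the true law and has mass $1-\mathcal O(K^2/r^3)\ge1-1/r$. It defines the required event. ∎

*Proof of Theorem 1:* The hypotheses give $b\ge\max\{4L,\ell\}$, $pL\ge b/8$ and $d\le K^2b/(32L)$. If $n\ge2$, then $n\le4d/(KpL)$, so

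$$nL\le K\qquad\text{and}\qquad q\ge Kp/2. \tag{4}$$

The first inequality also holds when $n=1$. Each segment therefore costs at most $2L$ bits, and each pair of users consumes at most $4pL\le b$ key bits. Moreover $qnL\le3d$, so step (4) needs at most $K+K^2b+3d\le S$ channel uses.

For large $\lambda$, there is an event of probability at least $1-1/r$, determined by the channel and noise of the last block, on which all bits are decoded correctly. Let $\mathcal E$ be its intersection with the events of Lemma 1. Then $\mathcal E$ does not depend on the inputs, and $\Pr(\mathcal E^c)\le D/r\le\min\{\delta/2,1/K\}$.

*Utility.* On $\mathcal E$, the collectors' outputs multiplied by $n/K$ are unbiased for $K^{-1}\sum_k\mathbf u_k$. The variance of each coordinate is at most

$$\frac nK+\frac{\sigma_0^2n^2}{K^2}\le\frac1K+\frac{16d}{K^2b}+\frac{1200\,d}{K^2\rho}.$$

The event $\mathcal E^c$ adds at most $4C^2/K$ to the error. For large $\lambda$, the analog transmission adds at most $C^2/K$. Since $\|\boldsymbol\Psi\|=1$ and $b=\Theta(D\log S)$, this proves (2).

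*Privacy.* Given $\mathcal E$, the ciphertexts are uniform and independent of the plaintexts, the collectors' noise and the earlier view. The view is thus a post-processing of the collectors' outputs. It suffices to show that these outputs are $(\epsilon,\delta/2)$-private.

Fix the other users' vectors and subtract them. Draw all signs of the remaining user in advance, under each of its two inputs, and fix them too. A guarantee for every such choice implies the same guarantee for the mixtures.

Let $Q$ be the law of the collectors' noise alone, and let $\tau=L/\sigma_0^2=n\rho/(400q)$. In one segment, the log-likelihood ratio with respect to $Q$ is

$$f=\log\Big(\frac1n\sum_{i=1}^ne^{\sqrt\tau\zeta_i-\tau/2}\Big),$$

where the $\zeta_i$ are independent standard normals under $Q$. We claim that

$$\mathbb E_Qe^{\beta f}\le\exp(38\beta^2\tau/n)\quad\text{for }|\beta|\ge1, \tag{5}$$

provided that $n=1$ or $\beta^2\tau\le1$. For $n=1$, the left side equals $e^{\beta(\beta-1)\tau/2}$. For $n\ge2$, we use the Maurey–Pisier inequality [18] for a smooth function of a standard Gaussian vector:

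$$\mathbb Ee^{\beta(f-\mathbb Ef)}\le\mathbb E\exp(\pi^2\beta^2\|\nabla f\|^2/8).$$

Here $\|\nabla f\|^2=\tau\sum_iw_i^2\le\tau$, where $w_i=e^{\sqrt\tau\zeta_i}/\sum_je^{\sqrt\tau\zeta_j}$. The AM–GM inequality gives $w_i\le e^{\sqrt\tau(\zeta_i-\bar\zeta)}/n$, where $\bar\zeta$ is the average of the $\zeta_i$. Hence $\mathbb E\sum_iw_i^2\le e^{2\tau}/n$. Since $e^x\le1+2x$ on $[0,\pi^2/8]$, we get

$$\mathbb Ee^{\beta(f-\mathbb Ef)}\le\exp(19\beta^2\tau/n).$$

Taking $\beta=1$ and using $\mathbb Ee^f=1$ shows that $-19\tau/n\le\mathbb Ef\le0$. This proves (5).

Let $\Lambda$ and $\Lambda'$ be the likelihood ratios of all $q$ segments under the two inputs, and put $\alpha=\max\{1,\sqrt{\ell/\rho}\}$. Then $\alpha^2\rho\le b$. If $n\ge2$, (4) gives $(4\alpha)^2\tau\le256nL/(400K)\le1$. So (5) applies for $1\le|\beta|\le4\alpha$, and Cauchy–Schwarz gives

$$\mathbb E_Q\big[\Lambda(\Lambda/\Lambda')^\alpha\big]\le\big(\mathbb E_Q\Lambda^{2\alpha+2}\;\mathbb E_Q\Lambda'^{-2\alpha}\big)^{1/2}\le e^{380\alpha^2\tau q/n}\le e^{\alpha^2\rho}.$$

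Under the first input, the probability that $\Lambda/\Lambda'>e^\epsilon$ is therefore at most $e^{\alpha^2\rho-\alpha\epsilon}$. If $\rho\ge\ell$, the exponent is $\rho-\epsilon\le-\ell$. Otherwise it is $\ell-\epsilon\sqrt{\ell/\rho}\le-\ell$. Since $e^{-\ell}=\delta/2$, the proof is complete. ∎

### C. A converse for all schemes

**Theorem 2.** *(Converse) Let $M\ge K$, $\delta\le\min\{\epsilon,1\}^3/d$ and $R=SMKDd$. For every $\sigma_m>0$, every schedule and every $(\epsilon,\delta)$-private scheme,*

$$\mathrm{MSE}\ge C^2\left(\frac d{c(\Gamma'+d)}-\frac cK\right),\qquad\Gamma'=K^2\min\{\epsilon^2,\epsilon,D\log R\}+K\epsilon. \tag{6}$$

**Remark 2.** *Disclosing the channel to the resolution of the receiver would cost a number of bits that grows with the energy. The proof discloses only a coarse version. Given that version, the remaining digits of different rows of the inverse channel are nearly independent, so they cannot serve as shared secrets. The theorem also covers single-antenna receivers whose privacy must survive a PS listening with $K$ antennas.*

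*Proof:* Take $\mathbf g_k=C\boldsymbol\xi_k/\sqrt d$, where the $\xi_{k,i}$ are independent signs with means $\theta_i\in[-\frac12,\frac12]$. Mutual information is computed at fixed $\theta$. Write $\bar\epsilon=\min\{\epsilon^2,\epsilon\}$.

*Step 1: privacy bounds mutual information.* Fix all inputs except $\boldsymbol\xi_k$. Let $P$ be the law of $V$ for one value of $\boldsymbol\xi_k$, let $Q$ be the mixture over its values, and let $f=dP/dQ\le4^d$. Definition 1 holds between $P$ and $Q$ in both directions. Applying it to the sets $\{f>e^{2\epsilon}\}$ and $\{f<e^{-2\epsilon}\}$ gives

$$P(f>e^{2\epsilon}),\ Q(f<e^{-2\epsilon})\ \le\ \delta':=\frac{\delta}{1-e^{-\epsilon}}\le\frac{2\min\{\epsilon,1\}^2}d .$$

For $\epsilon\ge1$, it follows that $\mathrm{KL}(P\|Q)\le2\epsilon+\delta'd\log4$. For $\epsilon<1$,

$$\mathrm{KL}(P\|Q)=\mathbb E_Q[f\log f-f+1]\le(e^{2\epsilon}-1)^2+\delta'(1+d\log4).$$

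Both bounds are at most $c\bar\epsilon$. Since the inputs are independent,

$$I(\boldsymbol\xi;V)\le\sum_kI(\boldsymbol\xi_k;V\mid\boldsymbol\xi_{-k})\le cK\bar\epsilon. \tag{7}$$

*Step 2: Fisher information.* Let $W$ be any observation generated from $\boldsymbol\xi$, and put $\Delta_{k,i}=\mathbb E[\xi_{k,i}\mid W]-\theta_i$. The trace of its Fisher information about $\theta$ is

$$\mathcal I(W)=\sum_i\frac{\mathbb E(\sum_k\Delta_{k,i})^2}{(1-\theta_i^2)^2}. \tag{8}$$

Pinsker's inequality and independence give

$$\sum_{k,i}\mathbb E\Delta_{k,i}^2\le2\sum_{k,i}I(\xi_{k,i};W)\le2I(\boldsymbol\xi;W). \tag{9}$$

For the prior $\prod_i2\cos^2(\pi\theta_i)$, the van Trees inequality [19] states that every estimator based on $W$ satisfies $\mathbb E\|\hat\theta-\theta\|^2\ge d^2/(\sup_\theta\mathcal I(W)+4\pi^2d)$. Take $\hat\theta=\sqrt d\,\hat{\mathbf g}/C$, and note that $\mathbb E\|K^{-1}\sum_k\boldsymbol\xi_k-\theta\|^2\le d/K$. Any estimate computed from $W$ then has

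$$\frac{\mathrm{MSE}}{C^2}\ge\frac d{2(\sup_\theta\mathcal I(W)+4\pi^2d)}-\frac1K. \tag{10}$$

By Cauchy–Schwarz and (7)–(9), $\mathcal I(V)\le cK^2\bar\epsilon$. To finish, it suffices to construct an observation $W$ that reproduces $\hat{\mathbf g}$ except with probability $c/R$ and satisfies

$$\mathcal I(W)\le c(K\epsilon+DK^2\log R). \tag{11}$$

*Step 3: a coarse channel label.* Write $\mathbf H_j=\mathbf Q_j\mathbf A_j$, where $\mathbf Q_j$ is an orthonormal basis chosen as a measurable function of the column space. By the polar decomposition, $\mathbf A_j$ is independent of $\mathbf Q_j$ and has the induced Ginibre density, proportional to $|\det\mathbf A|^{2(M-K)}e^{-\|\mathbf A\|_F^2}$ [20]. Inversion has Jacobian $|\det\mathbf B|^{-4K}$. So the density of $\mathbf B_j=\mathbf A_j^{-1}$ is proportional to $|\det\mathbf B|^{-2(M+K)}e^{-\|\mathbf B^{-1}\|_F^2}$.

Partition $\mathbb C^{K\times K}$ into axis-parallel cubes of Frobenius diameter $R^{-5}$. Call a cube *regular* if it contains a matrix $\hat{\mathbf B}$ with $\|\hat{\mathbf B}\|,\|\hat{\mathbf B}^{-1}\|\le R$, and fix one such matrix in each regular cube. Throughout a regular cube, $\|\mathbf B^{-1}\|\le2R$.

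Let $J$ list the cube of each $\mathbf B_j$, using one common symbol for all irregular cubes. There are at most $R^{cK^2}$ regular cubes, so the entropy of $J$ satisfies

$$H(J)\le cDK^2\log R. \tag{12}$$

The smallest squared singular value of a $K\times K$ matrix of independent $\mathcal{CN}(0,1)$ entries is exponential with mean $1/K$ [21]. Adding rows can only increase it. Together with $\mathbb E\|\mathbf H_j\|_F^2=MK$, this shows that some cube is irregular with probability at most $D(K+MK)/R^2\le2/R$.

*Step 4: a smoothed system.* Let $\mathbf n_s\sim\mathcal{CN}(0,\nu\mathbf I)$ be independent, with $\nu>0$ small. Run the scheme with the recursion

$$\mathbf z_s=\mathbf A_j\mathbf x_s+\mathbf e_s,\qquad\mathbf y_s=\mathbf Q_j\mathbf z_s+\boldsymbol\mu_s. \tag{13}$$

Let $O$ consist of the PS's coins, all $\mathbf Q_j$ and all $\boldsymbol\mu_s$. Consider the observation $(O,(\mathbf z_s),J)$ under two choices of noise.

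- With $(\mathbf e_s,\boldsymbol\mu_s)=(\mathbf B_j^{-1}\mathbf n_s,\ \mathbf m_s)$, call it $W$.
- With $(\mathbf e_s,\boldsymbol\mu_s)=(\hat{\mathbf B}_j^{-1}\mathbf n_s,\ \mathbf m_s-\mathbf Q_j\hat{\mathbf B}_j^{-1}\mathbf n_s)$, call it $\tilde W$. For an irregular cube, take $\hat{\mathbf B}_j=\mathbf I$.

The second choice reproduces (1) exactly. Moreover, $\mathbf A_j\mathbf x_s=\mathbf Q_j^*(\mathbf y_s-\mathbf m_s)$, so $\tilde W$ is a randomized function of $(V,J)$.

Fix channels whose cubes are all regular. Then $\|\hat{\mathbf B}_j\mathbf B_j^{-1}-\mathbf I\|_F\le2R^{-4}$. The Gaussian sequences $(\mathbf B_j^{-1}\mathbf n_s)$ and $(\hat{\mathbf B}_j^{-1}\mathbf n_s)$ therefore have relative entropy at most $cSDR^{-8}$, whatever the value of $\nu$. Given $(\mathbf n_s)$, the shift of $(\mathbf m_s)$ costs an expected relative entropy of at most $SDKR^2\nu/\sigma_m^2$, which vanishes as $\nu\to0$.

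For small $\nu$, the two noise sequences are thus within total variation $c/R$. Since both drive the same recursion (13), we can couple the systems so that $\Pr(W\ne\tilde W)\le c/R$ for every input. In particular, $W$ reproduces $\hat{\mathbf g}$ except with that probability. Conditioning on the indicator of $\{W\ne\tilde W\}$ gives

$$I(\boldsymbol\xi;W)\le I(\boldsymbol\xi;\tilde W)+\log2+\frac{cKd}R\le I(\boldsymbol\xi;V)+H(J)+c. \tag{14}$$

*Step 5: the posterior is nearly a product.* In the system that defines $W$, the variable $O$ is independent of the inputs, the users' coins, the $\mathbf B_j$ and the $\mathbf n_s$. Let $\mathbf b_{j,k}$ be row $k$ of $\mathbf B_j$, and let $\phi_\nu$ be the $\mathcal{CN}(0,\nu)$ density. Given $O$, the inputs and the users' coins, the joint density of $(\mathbf B_j)$ and $(\mathbf z_s)$ is a constant multiple of

$$\prod_jw(\mathbf B_j)\ \prod_k\prod_s\phi_\nu(\mathbf b_{j(s),k}\mathbf z_s-x_{k,s}), \tag{15}$$

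where $j(s)$ is the block of $s$ and

$$w(\mathbf B)=|\det\mathbf B|^{2(S-M-K)}e^{-\|\mathbf B^{-1}\|_F^2}.$$

Here $x_{k,s}$ depends only on $O$, the earlier $\mathbf z$'s, and the input and coins of user $k$.

On a regular cube,

$$\|\nabla\log w\|_F\le2|S-M-K|\,\|\mathbf B^{-1}\|_F+2\|\mathbf B^{-1}\|^2\|\mathbf B^{-1}\|_F\le20R^3\sqrt K .$$

So when all cubes are regular, $\prod_jw(\mathbf B_j)$ is constant on them up to a factor $e^{\pm c/R}$. A cube is a Cartesian product over the rows. Integrating (15) over the cubes and the users' coins therefore gives a product over $k$, up to the same factor.

Consequently, the posterior of $(\boldsymbol\xi_1,\dots,\boldsymbol\xi_K)$ given $W$ is within a factor $e^{\pm c/R}$ of a product measure, except on an event of probability at most $2/R$. For $k\ne k'$, the law of total covariance yields

$$|\mathbb E\Delta_{k,i}\Delta_{k',i}|=|\mathbb E\,\mathrm{Cov}(\xi_{k,i},\xi_{k',i}\mid W)|\le c/R .$$

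The cross terms in (8) thus total at most $cK^2d/R\le c$. By (9), $\mathcal I(W)\le cI(\boldsymbol\xi;W)+c$. Combining this with (7), (12) and (14) proves (11).

Finally, the estimate computed from $W$ has error at most $\mathrm{MSE}+cC^2/R$. Applying (10) to both $V$ and $W$ gives (6). ∎

**Corollary 1.** *(Minimax error) Let $M\ge K$, $\delta\le1/d$, $\epsilon\ge\log(2/\delta)$ and $S\ge(KMdD/\delta)^c$, with $D\ge2$ blocks used in sequence. Put $\Gamma=K^2\min\{\epsilon,D\log S\}+K\epsilon$. If $c\Gamma/K\le d\le\Gamma/(c\log K)$, then the infimum of $\mathrm{MSE}$ over all $(\epsilon,\delta)$-private schemes is $\Theta(C^2d/\Gamma)$.*

*Proof:* Since $\log R\le2\log S$, Theorem 2 gives the lower bound. If $\epsilon\le KD\log S$, then $\Gamma\le2K^2\min\{\epsilon,D\log S\}$, and Theorem 1 gives the upper bound. Otherwise, let each user send $\mathbf g_k+\mathcal N(0,(16C^2/\epsilon)\mathbf I)$ in its own channel uses, as in step (4). The privacy loss is Gaussian with mean at most $\epsilon/8$ and variance at most $\epsilon/4$. It exceeds $\epsilon$ with probability at most $e^{-\epsilon}\le\delta$. For large $\lambda$, the error is at most $17C^2d/(K\epsilon)$. ∎

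**Remark 3.** *If the view also contains the CSI, then $J$ is a function of $V$ and the term $H(J)$ disappears from (14). The bound (6) then holds with $\Gamma'=K\epsilon$, which is the rate of the local model.*

## IV. Comparison with Known CSI and with FSK-MV

The table gives the order of the minimax error, divided by $C^2$, under the hypotheses of Corollary 1.

| Privacy budget | CSI hidden | CSI known |
|---|---|---|
| $\epsilon\le D\log S$ | $d/(K^2\epsilon)$ | $\min\{1,d/(K\epsilon)\}$ |
| $D\log S\le\epsilon\le KD\log S$ | $d/(K^2D\log S)$ | $\min\{1,d/(K\epsilon)\}$ |
| $\epsilon\ge KD\log S$ | $d/(K\epsilon)$ | $d/(K\epsilon)$ |

The first row is the rate of a trusted curator. In the second row, relaxing privacy by a factor of $K$ improves the error by at most a constant factor.

We now return to FSK-MV as used in [1]. For each coordinate, a user adds $\mathcal N(0,\sigma^2)$ noise and takes the sign. It sends $\sqrt2$ on the corresponding one of two subcarriers and $0$ on the other. A coordinate equal to $C$ gives a vote with mean $\mu=2\Phi(C/\sigma)-1$.

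**Proposition 1.** *Suppose that $T$ rounds of FSK-MV within one block are $(\epsilon,\delta)$-private, with $\delta\le1/4$.*

*(a) For every $M\ge1$, we have $\mu^2T\le64e^\epsilon(K+\sigma_m^2)$.*

*(b) If $M\ge K$ and $(d-1)T\ge25K$, then $\mu^2T\le8(\epsilon+\log4K)$.*

**Remark 4.** *Composing a leakage of order $\mu/\sqrt K$ per round already allows about $K/\mu^2$ rounds at constant $\epsilon$. By (a), hiding the CSI does not improve this order within a block, even with one antenna. By (b), with $K$ antennas the leakage grows like $\mu^2T$ up to an additive $\log K$, as it does for a user who transmits alone.*

*Proof:* Both claims are immediate if $\mu^2T<16$, so assume otherwise. Compare the all-zero input with the input in which the first coordinate of $\mathbf g_1$ equals $C$. Let $Z_k$ be the sum of user $k$'s votes on coordinate 1. By Hoeffding's inequality, $\Pr(Z_k\ge\mu T/2)\le e^{-\mu^2T/8}$ under the first input. Under the second, $\Pr(Z_1\ge\mu T/2)\ge1-e^{-2}$.

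(a) At one antenna, sum the differences between the two subcarriers of coordinate 1 over all rounds. Given the votes, this sum is $\mathcal{CN}(0,2\sum_kZ_k^2+2T\sigma_m^2)$. Consider the event that its squared modulus exceeds $\mu^2T^2/8$. Under the first input, Markov's inequality bounds its probability by $16(K+\sigma_m^2)/(\mu^2T)$. Under the second, its probability is at least $(1-e^{-2})e^{-1/4}>1/2$. Definition 1 gives the claim.

(b) Fix $25K$ subcarrier pairs $(\mathbf x_+,\mathbf x_-)$ from the other coordinates, where the votes are fair. Let $\mathcal W$ be the set of $\mathbf w$ in the column space of $\mathbf H$ such that $\mathbf w^*\mathbf H$ annihilates at least one member of every pair. This set is determined by the view. It contains the $K$ lines on which $\mathbf w^*\mathbf H$ has a single nonzero entry, and each of these lines reveals one user's votes.

Consider a fixed linear form with at least two nonzero entries. As two corresponding votes vary, its value on $\mathbf x_+$ takes at least three values, while its value on $\mathbf x_++\mathbf x_-$ is constant. So it annihilates a member of a given pair with probability at most $3/4$.

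Suppose that some such form annihilates a member of every pair, and choose a basis of the annihilated vectors. It has $t<K$ elements. Every form that vanishes on this basis also annihilates a member of every pair. For each possible choice of basis, fix one such form with at least two nonzero entries, depending only on the $t$ chosen pairs. A union bound shows that $\mathcal W$ is larger than the $K$ lines with probability at most

$$\sum_{t<K}\binom{25K}t2^t(3/4)^{25K-t}\le\big(50e\,(3/4)^{24}\big)^K<1/7 .$$

Now consider the event that $\mathcal W$ consists of exactly $K$ lines and one of them shows a vote sum of at least $\mu T/2$ on coordinate 1. Its probability is at most $Ke^{-\mu^2T/8}$ under the first input and at least $1/2$ under the second. Definition 1 gives the claim. ∎

## V. Conclusion & Future Work

We have determined, up to constants and in the range of Corollary 1, the privacy gain from hiding CSI from a PS with at least $K$ antennas. Each fading block supplies $\Theta(K^2\log S)$ usable secret bits, and additional energy cannot raise this amount.

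The scheme establishes a limit and is not a practical design. It needs long blocks, high energy and feedback, and its collectors see other users' sampled signs. It remains open whether the same rate can be reached without feedback, or when users may collude with the PS. The converse also leaves open the minimax error for $M<K$ and for dimensions below $\Gamma/K$.
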